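# Interference Channel with an Arbitrary Half-Duplex Out-of-Band Relay Network: Sum-Capacity to Within a Constant Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-user Gaussian interference channel (IC), with at most $N$ antennas per terminal, is aided by an out-of-band network with any number of relays and any topology. The links of the network are mutually orthogonal and half-duplex: the code divides the capacity of each link between its two directions, according to a fixed schedule. The sum-capacity is determined to within $8N$ bits per real channel use, for all channel matrices and all link capacities. The formula is a minimum of six explicit terms, and the network enters it only through six minimum cuts. The outer bound allows arbitrary coding at the relays, interaction and feedback. Yet it is met, within the gap, by relays that only route, over paths that do not depend on the channel matrices. As a consequence, the sum-rate loss of separable coding is determined to within $8N$ bits, both for each IC and in the worst case over all ICs.

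## I. Introduction

Suppose that two links interfere in one band, and that their four terminals also belong to a short-range mesh operating in another. The mesh can carry fresh data, or tell a destination about its interference. It can also let the sources cooperate, let the destinations cooperate, or provide feedback, and its relays can mix all of this traffic. These uses compete for the same links. We ask how much sum-rate such a mesh adds, and how it should be operated.

Sahin, Simeone and Erkip [1], [2] posed this question for a single out-of-band relay. They found channel conditions under which *signal relaying* with separable coding is optimal, and others under which the relay should also perform *interference forwarding*.

Two lines of work bear on the general question. The first concerns *approximate capacity*. The Gaussian IC alone is understood to within a constant gap [3]–[5]. Constant-gap results are also known for the symmetric version of the model of [1], due to Tian and Yener [6], for conferencing destinations [7], [8], for conferencing sources [9], and for the symmetric IC with rate-limited feedback [10]. Each of these results treats one fixed out-of-band topology, with at most one relay.

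The second concerns *two unicast sessions on a graph*, without an IC. If links can be used in either direction, Hu's two-commodity flow theorem [11] implies that routing is optimal [12]. If their directions are fixed, the problem is as hard as general multiple-unicast network coding [13].

In this paper, we join the two lines. We determine the sum-capacity, to within $8N$ bits, of every two-user Gaussian IC with $N$ antennas per terminal, aided by any network of orthogonal half-duplex links with a fixed schedule (Theorem 1). The gap does not grow with the network.

The main step is a set of outer bounds, stronger than the cut-set bound, that hold for arbitrary codes in the network. They match what a single multicommodity flow provides, namely the flow given by the locking theorem of Karzanov and Lomonosov [14]. The codes used at the terminals combine those of [7]–[9] with the interference forwarding of [1].

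The result concerns the sum-rate only. Also, our links are point-to-point and reversible, so the model does not contain the multiple access and broadcast phases of [1].

## II. System Model

Throughout, $\{i,j\}=\{1,2\}$ and logarithms are to base 2. Source $S_i$ has a uniform message $W_i$ of rate $R_i$ for destination $D_i$, and the two messages are independent. On the IC, $D_i$ receives

$$Y_{i,t}=\mathbf H_{ii}X_{i,t}+\mathbf H_{ji}X_{j,t}+Z_{i,t},\qquad t=1,\dots,n. \tag{1}$$

The real $N\times N$ matrices are arbitrary, fixed and known. Smaller antenna arrays are padded with zeros. The noises are independent $\mathcal N(0,\mathbf I)$ vectors, and the power constraints are normalized to $\frac1n\sum_t E\|X_{i,t}\|^2\le N$.

The out-of-band network is a finite undirected graph whose nodes include the terminals $\mathcal T=\{S_1,S_2,D_1,D_2\}$. The other nodes are relays. Link $\{u,v\}$ has capacity $C_{uv}\ge0$ bits per use of the IC.

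A code fixes a finite sequence of steps, in which the $n$ uses of the IC are interleaved in any order with uses of the links. In link use $l$, a specified node sends a symbol $M_l\in\mathcal M_l$ without error to a specified neighbor. The half-duplex constraint is that $\sum_l\log|\mathcal M_l|\le nC_{uv}$, where the sum is over the uses of $\{u,v\}$ in *both* directions. Noisy links are treated in Sec. VI.

Everything that a node sends may depend on its message, if it has one, and on all it has received so far. It may also depend on common randomness $\Theta$, independent of the messages and noises. The sum-capacity $C_\Sigma$ is the supremum of $R_1+R_2$ under vanishing average error probability.

*Network parameters.* For a node set $A$, let $C(A)$ be the total capacity of the links with exactly one end in $A$. For $\mathcal S\subset\mathcal T$, let

$$\kappa(\mathcal S)=\min\{C(A):A\cap\mathcal T=\mathcal S\}.$$

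We need six of these minimum cuts:

$$\kappa_\tau=\kappa(\{\tau\})\ \ (\tau\in\mathcal T),\qquad \kappa_0=\kappa(\{S_1,S_2\}),\qquad \kappa_\times=\kappa(\{S_1,D_2\})=\kappa(\{S_2,D_1\}).$$

*Channel parameters.* Let $L(\mathbf G)=\frac12\log\det(\mathbf I+\mathbf G\mathbf G^T)$. Let $\mathbf H_i=[\mathbf H_{1i}\ \ \mathbf H_{2i}]$, and let $\mathbf H$ consist of $\mathbf H_1$ stacked over $\mathbf H_2$. Define

$$
\begin{gathered}
d_i=L(\mathbf H_{ii}),\qquad g_i=L(\mathbf H_i),\qquad r=L(\mathbf H),\\
a_i=L\begin{pmatrix}\mathbf H_{ii}\\ \mathbf H_{ij}\end{pmatrix}-L(\mathbf H_{ij}),\qquad
e_i=L\begin{pmatrix}\mathbf H_{ii}&\mathbf H_{ji}\\ \mathbf H_{ij}&0\end{pmatrix}-L(\mathbf H_{ij}),
\end{gathered}\tag{2}
$$

and set $d=d_1+d_2$, $e=e_1+e_2$ and $s_i=a_i+g_j$. For $N=1$, the numbers $d,s_1,s_2,e$ are the familiar sum-rate bounds for the IC alone [3].

## III. Scenario and Achievable Strategies

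A *multiflow* assigns nonnegative weights to paths between distinct terminals, so that the total weight on each link is at most its capacity. Two subsets of $\mathcal T$ *cross* if their intersection, their two differences and the complement of their union are all nonempty. We use the following result.

**Locking theorem ([14]; see also [15]):** If a family of subsets of $\mathcal T$ has no three pairwise crossing members, then there is a single multiflow such that, for every member $\mathcal S$, the paths with exactly one end in $\mathcal S$ have total weight $\kappa(\mathcal S)$.

This version, with real capacities, follows from the version with even integer capacities by scaling and passing to a limit.

Among the four singletons, $\{S_1,S_2\}$ and $\{S_1,D_2\}$, only the last two sets cross. Fix a multiflow given by the theorem for this family, and let $\varphi(u,v)$ be the weight of its paths between $u$ and $v$. The relays do nothing but forward bits along these paths. The terminals use them in three ways:

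- *Signal relaying*, at rate $x=\varphi(S_1,D_1)+\varphi(S_2,D_2)$.
- *Interference forwarding*, at rates $f_i=\varphi(S_i,D_j)$. We write $f=f_1+f_2$.
- *Conferencing*, at total rate $k=\varphi(S_1,S_2)+\varphi(D_1,D_2)$.

Counting the paths across each of the six cuts gives

$$
\begin{gathered}
\kappa_0=x+f,\qquad \kappa_\times=x+k,\\
\tfrac12(\kappa_{S_i}+\kappa_{D_j}+\kappa_\times)=x+k+f_i,\qquad
\tfrac12\sum_{\tau\in\mathcal T}\kappa_\tau=x+k+f .
\end{gathered}\tag{3}
$$

The paths and their weights are chosen without reference to $\mathbf H$. The IC inputs will not depend on any feedback.

## IV. Outer Bounds

For a given code and disjoint node sets $A,B$, let $w(A,B)=\frac1n\sum_l H(M_l|\Theta)$, where the sum is over the link uses from $A$ to $B$. The half-duplex constraint gives

$$w(A,A^c)+w(A^c,A)\le C(A).$$

**Proposition 1 (Directed Bounds):** Every code satisfies the following inequalities, up to Fano terms that vanish as $n\to\infty$ and the error probability tends to zero.

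If $A\cap\mathcal T=\{S_i,D_j\}$, then
$$R_i\le d_i+N/2+w(A,A^c).\tag{4a}$$

If $A\cap\mathcal T=\{S_1,S_2\}$, then
$$R_1+R_2\le r+N+w(A,A^c).\tag{4b}$$

If $A_1,A_2,A_3$ partition the nodes, with $S_i\in A_1$, $\{S_j,D_i\}\subseteq A_2$ and $D_j\in A_3$, then
$$R_1+R_2\le s_i+3N/2+w(A_1,A_2)+w(A_1,A_3)+w(A_2,A_3).\tag{4c}$$

If the four sets $A_\tau$ are disjoint and $A_\tau\cap\mathcal T=\{\tau\}$, then
$$R_1+R_2\le e+2N+\sum_{\tau}w(A_\tau^c,A_\tau),\tag{4d}$$
$$R_1+R_2\le e+2N+\sum_{\tau}w(A_\tau,A_\tau^c).\tag{4e}$$

*Proof:* Appendix A.

Bound (4c) combines the one-sided IC bound with the idea of the generalized network sharing bound in [13]. Bounds (4d) and (4e) use the genie of [3]. The first charges only for traffic *entering* the four sets, and the second only for traffic *leaving* them. Their average therefore charges half of the capacity of each cut, which is exactly what routing delivers.

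Let $F$ be the minimum of the six numbers

$$d+\kappa_\times,\tag{5a}$$
$$r+\kappa_0,\tag{5b}$$
$$s_i+\tfrac12(\kappa_{S_i}+\kappa_{D_j}+\kappa_\times),\qquad i=1,2,\tag{5c}$$
$$\tfrac12(s_1+s_2+\kappa_0+\kappa_\times),\tag{5d}$$
$$e+\tfrac12(\kappa_{S_1}+\kappa_{S_2}+\kappa_{D_1}+\kappa_{D_2}).\tag{5e}$$

**Proposition 2 (Outer Bound):** $C_\Sigma\le F+2N$.

*Proof:* For (5a), apply (4a) to a set attaining $\kappa_\times$ and to its complement, and add. For (5b), use (4b).

Next, observe that inclusion-minimal minimum cuts $A,A'$ for disjoint terminal sets are disjoint. Indeed,
$$C(A\setminus A')+C(A'\setminus A)\le C(A)+C(A'),$$
so $A\setminus A'$ is also a minimum cut for its terminal set and must equal $A$. Choosing such cuts for the four singletons and averaging (4d) and (4e) gives (5e).

For (5c), choose disjoint minimum cuts $P_1,P_2,P_3$ for $\{S_i\}$, $\{S_j,D_i\}$ and $\{D_j\}$. Let $P_0$ contain the remaining nodes. Add the bounds (4c) for the partitions $(P_0\cup P_1,P_2,P_3)$ and $(P_1,P_2,P_3\cup P_0)$.

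Traffic between two of $P_1,P_2,P_3$ is counted at most twice. The traffic involving $P_0$ contributes
$$w(P_0,P_2)+w(P_0,P_3)+w(P_1,P_0)+w(P_2,P_0),$$
in which each link use is counted at most once. The total is thus at most $C(P_1)+C(P_2)+C(P_3)$.

For (5d), let $A\supseteq\{S_1,S_2\}$ attain $\kappa_0$, and let $B\supseteq\{S_1,D_2\}$ attain $\kappa_\times$. These sets divide the nodes into four cells $Q_\tau$, one for each terminal. Add the bounds (4c) for $(Q_{S_i},\,Q_{S_j}\cup Q_{D_i},\,Q_{D_j})$, $i=1,2$.

Traffic from $Q_{S_i}$ to $Q_{D_i}$ is counted twice, and it crosses both cuts. All other traffic between cells is counted at most once, and it crosses at least one cut. The total is at most $\kappa_0+\kappa_\times$. $\Box$

## V. Capacity Results

### 1) Approximate Optimality of Routing with Non-Separable Encoding

We first give an achievable rate when the terminals are joined by one-way links.

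**Proposition 3:** For $i=1,2$, let $S_i$ have a link of rate $f_i$ to $D_j$. Suppose also that either each $S_i$ has a link of rate $k_i$ to $S_j$, or each $D_i$ has a link of rate $k_i$ to $D_j$. Write $k=k_1+k_2$ and $f=f_1+f_2$. Then the sum-capacity is at least $\Psi-5N$, where

$$
\begin{aligned}
\Psi=\min\big\{&d+k,\quad \max(d,s_1)+k_1,\quad \max(d,s_2)+k_2,\quad \max(d,r),\\
&e+k+f,\quad \min(s_1+k_1,r)+f_1,\quad \min(s_2+k_2,r)+f_2\big\}.
\end{aligned}\tag{6}
$$

Moreover, the parameters of every IC satisfy
$$s_i\le r,\qquad s_1+s_2-e\le\min(d,\ r+N).\tag{7}$$

*Proof:* Appendix B.

**Theorem 1 (Sum-Capacity):** For every IC (1) and every half-duplex network as in Sec. II,
$$F-6N\ \le\ C_\Sigma\ \le\ F+2N.$$
The lower bound is achieved with relays that only route, along the channel-independent paths of Sec. III.

*Proof:* The upper bound is Proposition 2. For the lower bound, send independent data at rate $x$ by signal relaying. By (3), it remains to achieve $R-6N$, where

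$$R=F-x=\min\Big\{d+k,\ \ r+f,\ \ \min_i\,(s_i+k+f_i),\ \ \tfrac12(s_1+s_2+k+f),\ \ e+k+f\Big\}.$$

It suffices to do so when the whole conferencing rate $k$ lies between the sources, and when it lies between the destinations. For $k>0$, the general case follows by time-sharing these two in the proportions $\varphi(S_1,S_2):\varphi(D_1,D_2)$.

The definition of $R$ gives $\sum_i(R-s_i-f_i)^+\le k$. We can therefore divide $k$ into rates $k_1,k_2$ for the two directions so that

$$R\le d+k,\qquad R\le r+f,\qquad R\le s_i+k_i+f_i\quad(i=1,2),\tag{8}$$
$$R\le e+k+f.\tag{9}$$

The links of rates $k_i$ and $f_j$ form a path from a source to its own destination. This path is $S_i\to S_j\to D_i$ under source conferencing, and $S_j\to D_i\to D_j$ under destination conferencing.

Sending independent data at rate $y$ along it lowers $k_i$, $f_j$ and the remaining target $R$ by $y$. This preserves (8) and reduces the slack in (9) by $y$. Do it for $i=1$ and then for $i=2$, each time with the largest $y$ that preserves (9) and keeps the link rates nonnegative. By Proposition 3, it suffices to show that the updated quantities satisfy $\Psi\ge R-N$. There are two cases.

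*Case 1: (9) holds with equality.* By (8), $2R\le s_1+s_2+k+f$, so $R\le s_1+s_2-e$. By (7), $R\le d$ and $R\le r+N$. Together with (8) and (9), this makes every term of (6) at least $R-N$.

*Case 2: $k_1f_2=k_2f_1=0$.* The terms $d+k$ and $e+k+f$ are at least $R$. We check the others using (7) and (8).

- The term $\max(d,s_i)+k_i$ is at least $d+k$ if $k_j=0$. If $k_j>0$, then $f_i=0$, and it is at least $s_i+k_i+f_i$.
- The term $\min(s_i+k_i,r)+f_i$ equals $s_i+k_i+f_i$ if $k_i=0$. If $k_i>0$, then $f_j=0$, so $r+f_i=r+f\ge R$.
- For $\max(d,r)$, if $k=0$ then $R\le d$. If $k_1,k_2>0$, then $f=0$ and $R\le r$. If $k_i>0=k_j$, then $f_j=0$ and $R\le s_j\le r$.

Hence $\Psi\ge R$ in this case. $\Box$

Without the network, $F$ reduces to $F_{IC}=\min(d,s_1,s_2,e)$. Without the IC, (3) shows that it reduces to Hu's value $\min(\kappa_0,\kappa_\times)$.

### 2) Approximate Optimality of Separable Encoding

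Separable coding sends independent messages over the two interfaces, with unrelated codes. The network alone has sum-capacity $\min(\kappa_0,\kappa_\times)$ [11], [12]. The best separable sum-rate is therefore
$$R_{\rm sep}=C_{IC}+\min(\kappa_0,\kappa_\times),$$
where $C_{IC}$ is the sum-capacity of the IC alone. Define
$$\Delta=\tfrac12\sum_{\tau\in\mathcal T}\kappa_\tau-\min(\kappa_0,\kappa_\times).$$

**Proposition 4:** In the model of Sec. II, the loss $C_\Sigma-R_{\rm sep}$ is within $8N$ bits of $F-F_{IC}-\min(\kappa_0,\kappa_\times)$. For a fixed network, its supremum over all channel matrices is within $8N$ bits of $\Delta$.

*Proof:* Apply Theorem 1 with and without the network to obtain the first claim. By (3) and (5), $F-F_{IC}\le x+k+f=\frac12\sum_\tau\kappa_\tau$.

For equality, take $\mathbf H_{ii}=P^{1/2}\mathbf I$ and $\mathbf H_{ij}=P^{1/4}\mathbf I$. As $P\to\infty$, the numbers $e$, $s_i$ and $d$ grow as $\frac12$, $\frac34$ and $1$ times $N\log P$, and $r\ge s_i$. Thus, for large $P$, $F_{IC}=e$ and $F$ equals (5e). $\Box$

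For example, let all links have capacity $C$. If one relay is joined to all four terminals, then $\kappa_\tau=C$ and $\kappa_0=\kappa_\times=2C$. Here $\Delta=0$, so separable coding is within $8N$ bits of the sum-capacity for every IC.

Suppose instead that one relay is joined to the sources, another is joined to the destinations, and the two relays are joined to each other. Then $\kappa_0$ drops to $C$, and $\Delta=C$. The network alone carries only $C$, but it adds about $2C$ to a suitable IC.

## VI. Results for Gaussian Links and Variable Bandwidth Allocation

Now let link $\{u,v\}$ be a reciprocal Gaussian channel with independent noise, used $\eta_{uv}n$ times in total according to a fixed schedule. Its signal-to-noise ratio, averaged over these uses, is at most $\gamma_{uv}$. Nodes are not required to decode what they receive.

**Proposition 5:** The bounds of Theorem 1 hold for this model with $C_{uv}=\frac12\eta_{uv}\log(1+\gamma_{uv})$. If the allocation $(\eta_{uv})$ may be chosen from a polytope, the best sum-capacity lies in $[F^*-6N,\,F^*+2N]$, where $F^*=\max_\eta F$ is the value of a linear program.

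*Proof:* Decoding on each hop gives the lower bound.

For the upper bound, we use the strong functional representation lemma [16]. It states that, if $I=I(X;Y)<\infty$, then $Y$ can be generated as a function of $X$ and a variable $\Theta'$ independent of $X$, with $H(Y|\Theta')\le I+\log(I+1)+4$.

Let $I_l$ be the mutual information between the input and output of link use $l$. By concavity, these numbers sum to at most $nC_{uv}$ on link $\{u,v\}$. Run $b$ independent copies of the code in lockstep. Apply the lemma to the $b$ copies of each link use, and add the resulting independent variables to $\Theta$.

The sender can now compute the $b$ outputs itself and send them as one error-free symbol, whose entropy given $\Theta$ is at most $bI_l+O(\log b)$. The joint law of the signals is unchanged. The proofs of Propositions 1 and 2 use the link constraints only through these entropies, and Fano's inequality applies to each copy. Letting $b\to\infty$ gives the upper bound.

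Finally, each of the six cuts is the value of a maximum flow, with capacities linear in $\eta$. All cuts have nonnegative coefficients in (5), so maximizing $F$ is a linear program in $\eta$ and six flows. $\Box$

## VII. Concluding Remarks

For the sum-rate of a two-user Gaussian IC, and up to $8N$ bits, any network of orthogonal half-duplex links can be replaced by six links between the terminals. Signal relaying, interference forwarding and conferencing over these links suffice. Neither coding at the relays nor feedback can add more than the gap. We have not determined whether the same holds for the whole capacity region, or for full-duplex links.

## Appendix

### A. Proof of Proposition 1

All entropies are conditioned on $\Theta$, and Fano terms are omitted. A signal without a time index denotes the whole sequence. We use $h$ also for collections with both discrete and continuous components, and put $h_0=h(Z_{i,t})$.

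We repeatedly use the following causality property. Whatever the nodes of a set $A$ send at a given step is a function of the messages of the sources in $A$, the earlier IC outputs of the destinations in $A$, and the earlier symbols entering $A$.

*A Gaussian estimate.* Let $X_t$ be one IC input, with dimension $\nu=N$, or the pair of inputs, with $\nu=2N$. Let $Z_t,Z'_t$ be standard Gaussian vectors, independent of each other and of $X_t$. Then

$$\frac1n\sum_t h(\mathbf GX_t+Z_t\mid \mathbf G'X_t+Z_t')-h(Z_t)\le L\begin{pmatrix}\mathbf G\\ \mathbf G'\end{pmatrix}-L(\mathbf G')+\frac\nu2.\tag{10}$$

To see this, let $\mathbf K$ be the time average of $E[X_tX_t^T]$. By the conditional maximum entropy theorem, the left side is at most its value for a Gaussian input of covariance $\mathbf I+\mathbf K\succeq\mathbf K$. That value is

$$\tfrac12\log\det\!\big(\mathbf I+(\mathbf I+\mathbf K)(\mathbf G^T\mathbf G+\mathbf G'^T\mathbf G')\big)-\tfrac12\log\det\!\big(\mathbf I+(\mathbf I+\mathbf K)\mathbf G'^T\mathbf G'\big).$$

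The first term exceeds its value at $\mathbf K=0$ by at most $\frac12\log\det(\mathbf I+\mathbf K)$, which is at most $\nu/2$ because $\operatorname{tr}\mathbf K\le\nu$. The subtracted term is at least $L(\mathbf G')$.

*Bounds (4a) and (4b).* Let $M$ collect the symbols leaving $A$. For (4a), expand $nR_i\le I(W_i;Y_i,M|W_j)$ in the order of the steps. The input $X_{j,t}$ is determined by $W_j$ and the past of $(Y_i,M)$. Hence
$$nR_i\le nw(A,A^c)+\sum_t h(Y_{i,t}|X_{j,t})-nh_0.$$
For (4b),
$$n(R_1+R_2)\le H(M)+I(W_1,W_2;Y_1,Y_2)\le H(M)+\sum_t h(Y_{1,t},Y_{2,t})-2nh_0.$$
Apply (10) in both cases.

*Bound (4c).* Take $i=1$, and let $M$ collect the symbols counted in (4c). Then $(Y_2,M)$ determines the estimate at $D_2$. Also, $(W_2,Y_1,Y_2,M)$ determines the estimate at $D_1$, and $(W_2,Y_1^{t-1},Y_2,M)$ determines $X_{2,t}$. Thus

$$
\begin{aligned}
n(R_1+R_2)&\le I(W_2;Y_2,M)+I(W_1;Y_1,Y_2,M|W_2)\\
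&=h(Y_2,M)+h(Y_1|Y_2,M,W_2)-2nh_0\\
&\le H(M)+\sum_t\big[h(Y_{2,t})+h(Y_{1,t}|Y_{2,t},X_{2,t})-2h_0\big].
\end{aligned}
$$

By (10), the sum is at most $n(g_2+a_1+3N/2)$.

*Bound (4d).* Put
$$V_{i,t}=\mathbf H_{ij}X_{i,t}+Z_{j,t},\qquad \Omega_i=(W_i,Z_j).$$
Then $Y_{i,t}=\mathbf H_{ii}X_{i,t}+V_{j,t}$, and $\Omega_1,\Omega_2$ are independent.

Let $J$ and $J'$ collect the symbols entering $A_{S_1}$ and $A_{D_1}$, respectively. The estimate at $D_1$ is a function of $(Y_1,J')$, so

$$nR_1\le H(J')+h(Y_1|V_1)+h(V_1)-h(Y_1,V_1|W_1).\tag{11}$$

Since $X_1$ is a function of $(W_1,J)$,

$$
\begin{aligned}
h(Y_1,V_1|W_1)&=h(V_2,Z_2,J|W_1)-H(J|W_1,Y_1,V_1)\\
&\ge nh_0+h(V_2|\Omega_1)-H(J|W_1,V_1).
\end{aligned}\tag{12}
$$

The noise $Z_{2,t}$ is independent of $(W_1,\Omega_2,V_1^{t-1},X_{1,t})$. Therefore
$$I(V_1;\Omega_2)\le I(V_1;\Omega_2|W_1)\le h(V_1|W_1)-nh_0,$$
and hence

$$
\begin{aligned}
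I(V_1;\Omega_2)+H(J|W_1,V_1)&\le h(V_1,J|W_1)-nh_0\\
&=h(Z_2,J|W_1)-nh_0\le H(J).
\end{aligned}\tag{13}
$$

Combining (11)–(13) gives
$$nR_1\le H(J)+H(J')+h(Y_1|V_1)-nh_0+h(V_1|\Omega_2)-h(V_2|\Omega_1).$$
Add the corresponding bound for $R_2$. The last two terms cancel, and (10) gives

$$\sum_t h(Y_{i,t}|V_{i,t})-nh_0\le n(e_i+N).\tag{14}$$

This proves (4d).

*Bound (4e).* Let $\mathcal L_\tau$ index the link uses leaving $A_\tau$, and let $M$ collect their symbols over all four $\tau$. No terminal lies outside the four sets. Thus every symbol entering one of them either belongs to $M$ or is a function of earlier symbols of $M$.

It follows that $(Y_1,M)$ determines the estimate at $D_1$, and that $W_1$ and the past of $M$ determine $X_{1,t}$. Hence

$$nR_1\le I(W_1;Y_1,V_1,M)=h(Y_1,V_1,M)-nh_0-h(V_2,M|\Omega_1).\tag{15}$$

Let $\Pi_l$ be the part of $(V_1,M)$ that precedes link use $l$. Expand $h(Y_1,V_1,M)$ and $h(V_1,M)$ in the order of the steps. A symbol leaving $A_{D_1}$ contributes zero to the first expansion. Dropping conditioning in the other terms gives

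$$h(Y_1,V_1,M)\le\sum_t h(Y_{1,t}|V_{1,t})+h(V_1,M)-\sum_{l\in\mathcal L_{D_1}}H(M_l|\Pi_l).\tag{16}$$

Expand $I(V_1,M;\Omega_2|W_1)$ in the same way. Each use of the IC contributes zero, because $X_{1,t}$ is known and $Z_{2,t}$ is independent of $(W_1,\Omega_2)$ and the past. Each symbol leaving $A_{S_1}$ also contributes zero. Therefore

$$I(V_1,M;\Omega_2)\le I(V_1,M;\Omega_2|W_1)\le\sum_{l\in\mathcal L_{D_1}\cup\mathcal L_{S_2}\cup\mathcal L_{D_2}}H(M_l|\Pi_l).\tag{17}$$

The sums over $\mathcal L_{D_1}$ cancel when (15)–(17) are combined, leaving

$$
\begin{aligned}
nR_1\le{}&\sum_t h(Y_{1,t}|V_{1,t})-nh_0+\sum_{l\in\mathcal L_{S_2}\cup\mathcal L_{D_2}}H(M_l)\\
&+h(V_1,M|\Omega_2)-h(V_2,M|\Omega_1).
\end{aligned}
$$

Adding the corresponding bound for $R_2$ and using (14) proves (4e). $\Box$

### B. Proof of Proposition 3

*Preliminaries and proof of (7).* Let $X_1,X_2$ be independent $\mathcal N(0,\mathbf I)$ inputs to one use of (1). As in [4], let $U_i=\mathbf H_{ij}X_i+Z_i'$, with fresh standard Gaussian noises. Write $X,Y,U$ for the respective pairs. Then

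$$d_i=I(X_i;Y_i|X_j),\quad a_i=I(X_i;Y_i|U_i,X_j),\quad g_i=I(X;Y_i),\quad e_i=I(X;Y_i|U_i),\quad r=I(X;Y).$$

Put $\xi_i=I(X_j;Y_i|X_i,U_j)$. We have $\xi_i\le h(Z_i-Z_j')-h_0=N/2$, so

$$I(Y_1;Y_2|U)\le I(X_1,Y_1;X_2,Y_2|U)=\xi_1+\xi_2\le N.\tag{18}$$

The first part of (7) follows from $r-g_j=I(X;Y_i|Y_j)\ge I(X;Y_i|Y_j,X_j)=a_i$. For the second part, write
$$s_1+s_2-e=\sum_i\big[a_i+I(U_i;Y_i)\big].$$
This is at most $d$, since $I(U_i;Y_i)\le I(U_i;Y_i|X_j)=d_i-a_i$. It is at most $r+N$, since $\sum_iI(U_i;Y_i)\le I(U;Y)$ and, by (18),
$$a_1+a_2\le\sum_i I(X;Y_i|U)=I(X;Y|U)+I(Y_1;Y_2|U)\le I(X;Y|U)+N.$$

Both schemes below use Han–Kobayashi rate splitting [17]. Source $S_i$ has a common message of rate $m_i$, which both destinations decode. It forwards $n\min(m_i,f_i)$ bits of this message to $D_j$.

The common rates will be subject to constraints
$$\sum_{q\in\mathcal I}m_q\le\rho_i(\mathcal I),\qquad i=1,2,\quad \emptyset\ne\mathcal I\subseteq\{1,2\},$$
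where each $\rho_i$ is nonnegative and satisfies $\rho_i(12)\le\rho_i(1)+\rho_i(2)$. Under such constraints, the largest value of $m_1+m_2$ is

$$\min\{\rho_1(1)+\rho_2(2),\ \ \rho_1(2)+\rho_2(1),\ \ \rho_1(12),\ \ \rho_2(12)\}.\tag{19}$$

*Destination conferencing.* Use superposition codes with cloud centers $U_i$ and satellites $X_i$. After decoding both common messages, $D_i$ decodes its private message at rate $p_i=I(X_i;Y_i|U)$. Define
$$\mu_i(\mathcal I)=I(U_{\mathcal I};Y_i|U_{\mathcal I^c}),\qquad \mu(\mathcal I)=I(U_{\mathcal I};Y|U_{\mathcal I^c}).$$
These functions are subadditive, and $\mu\ge\mu_i$. The chain rule gives $p_i+\mu_i(\mathcal I)=I(X;Y_i|U_{\mathcal I^c})-\xi_i$. Consequently,

$$
\begin{gathered}
p_i\ge a_i-\tfrac N2,\qquad p_i+\mu_i(i)\ge d_i-\tfrac N2,\qquad p_i+\mu_i(j)\ge e_i-\tfrac N2,\\
p_i+\mu_i(12)\ge g_i-\tfrac N2,\qquad p_1+p_2+\mu(12)\ge r-N.
\end{gathered}\tag{20}
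$$

Following [7], [8], destination $D_j$ quantizes its output to $\hat Y_j=Y_j+\hat Z_j$, where $\hat Z_j$ is independent Gaussian noise of covariance $\operatorname{Cov}(Y_j|U)$. It sends a random bin index of rate $k_j$ to $D_i$. Destination $D_i$ looks for common messages that agree with the forwarded bits and are jointly typical with $Y_i$ and some quantization codeword in the bin. The private codewords are treated as noise.

The standard analysis of quantize-and-bin with joint decoding [7], [18] distinguishes whether the quantization index is correct. It shows that the event in which exactly the messages in $\mathcal I$ are wrong has vanishing probability if

$$\sum_{q\in\mathcal I}m_q-f_j\mathbb 1_{j\in\mathcal I}<\min\big\{I(U_{\mathcal I};Y_i,\hat Y_j|U_{\mathcal I^c}),\ \ \mu_i(\mathcal I)+k_j-I(Y_j;\hat Y_j|U,Y_i)\big\}.$$

Here $I(Y_j;\hat Y_j|U,Y_i)\le I(Y_j;\hat Y_j|U)=N/2$. Also, $h(Y_j|\hat Y_j)\le h(\hat Z_j)=h(Y_j|U)$, so (18) gives

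$$\mu(\mathcal I)-I(U_{\mathcal I};Y_i,\hat Y_j|U_{\mathcal I^c})=I(U_{\mathcal I};Y_j|Y_i,\hat Y_j,U_{\mathcal I^c})\le I(Y_j;Y_i,\hat Y_j|U)\le\tfrac{3N}2.$$

We may therefore choose $m_1,m_2$ subject to
$$\rho_i(\mathcal I)=\min\{\mu(\mathcal I),\ \mu_i(\mathcal I)+k_j\}+f_j\mathbb 1_{j\in\mathcal I},$$
and then replace each $m_q$ by $(m_q-3N/2)^+$. A message of rate zero causes no error event, and the total loss is at most $3N$. Each $\rho_i$ is subadditive, because $\mu$ and $\mu_i$ are subadditive and $\mu\ge\mu_i$.

It remains to bound $p_1+p_2$ plus (19). By (20),
$$p_1+p_2+\rho_j(12)\ge\min(s_i+k_i,r)+f_i-N.$$
Next let $\{q,q'\}=\{1,2\}$. Apart from forwarding terms, $\rho_1(q)+\rho_2(q')$ is the minimum of

$$\mu_1(q)+\mu_2(q')+k,\qquad \mu(q)+\mu_2(q')+k_1,\qquad \mu_1(q)+\mu(q')+k_2,\qquad \mu(q)+\mu(q').$$

In each expression, the sum of the two mutual informations is at least $\mu_1(q)+\mu_2(q')$. In the last three it is also at least $\mu_2(12)$, $\mu_1(12)$ and $\mu(12)$, respectively.

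By (20), the choice $q=1$ thus gives at least the minimum of the first four terms of (6), less $N$. The choice $q=2$ gives at least
$$\min\{e+k,\ s_1+k_1,\ s_2+k_2,\ r\}+f-N\ge\Psi-N.$$
The sum-capacity is therefore at least $\Psi-4N$.

*Source conferencing.* User $i$ has three independent Gaussian codebooks:

- a common one, of covariance $\mathbf I$, sent by $S_i$;
- a private one, of covariance $(\mathbf I+\mathbf H_{ij}^T\mathbf H_{ij})^{-1}$, sent by $S_i$;
- a cooperative private one, in the sense of [9], of covariance $(\mathbf I+\mathbf H_j^T\mathbf H_j)^{-1}$, sent from all $2N$ antennas.

The last message has rate at most $k_i$, and $S_i$ gives it to $S_j$ beforehand. Each source adds its four signals and multiplies the sum by $1/2$, which meets the power constraint.

After $D_i$ rescales its output by 2, the noise and the two private signals of user $j$ have total covariance at most $6\mathbf I$. Adding noise if necessary, $D_i$ sees a Gaussian multiple access channel with noise covariance $6\mathbf I$. Its four inputs are its own common, private and cooperative signals, labeled $\mathsf c,\mathsf p,\mathsf z$, and the other common signal, labeled $\mathsf o$.

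For a set $\mathcal J$ of labels, let $\boldsymbol\Gamma_{\mathcal J}$ be the sum of their received covariances at $D_i$, and put
$$\lambda_i(\mathcal J)=\tfrac12\log\det(\mathbf I+\boldsymbol\Gamma_{\mathcal J}),\qquad \psi_i(\mathcal J)=\tfrac12\log\det(\mathbf I+\boldsymbol\Gamma_{\mathcal J}/6).$$
Then $\psi_i\ge\lambda_i-\frac N2\log6$. Schur complements in (2) give

$$\lambda_i(\mathsf p)=a_i,\quad\lambda_i(\mathsf c)=d_i,\quad\lambda_i(\mathsf{po})=e_i,\quad\lambda_i(\mathsf{co})=g_i,\quad\lambda_i(\mathsf z)=r-g_j.\tag{21}$$

The capacity region of this multiple access channel is the polymatroid with rank function $\psi_i$. Limiting the rate of $\mathsf z$ to $k_i$ gives another polymatroid, with rank function
$$\psi_i^*(\mathcal J)=\min\{\psi_i(\mathcal J),\ \psi_i(\mathcal J\setminus\{\mathsf z\})+k_i\}.$$

Give $\mathsf p$ the rate $\psi_i^*(\mathsf p)$ and $\mathsf z$ the rate $\psi_i^*(\mathsf{pz})-\psi_i^*(\mathsf p)$. Identify $\mathsf c$ with index $i$ and $\mathsf o$ with index $j$. By submodularity, all decoding constraints hold if the common rates obey
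$$\rho_i(\mathcal I)=\psi_i^*(\mathcal I\cup\{\mathsf p,\mathsf z\})-\psi_i^*(\mathsf{pz})+f_j\mathbb 1_{j\in\mathcal I}.$$
These functions are nonnegative and subadditive. By (19), (21) and monotonicity, we achieve, up to a loss of $N\log 6$, the minimum of

$$
\begin{gathered}
\sum_i\min\{d_i+k_i,\ \lambda_i(\mathsf{zc})\},\qquad
\sum_i\min\{e_i+k_i,\ \lambda_i(\mathsf{zo})\}+f,\\
\min(s_i+k_i,r)+f_i\quad(i=1,2).
\end{gathered}\tag{22}
$$

We claim that, with $\beta=N(\log3+\frac12)$,

$$
\begin{aligned}
\lambda_i(\mathsf{zc})+d_j&\ge s_j-\beta,&\qquad \lambda_1(\mathsf{zc})+\lambda_2(\mathsf{zc})&\ge r-\beta,\\
\lambda_i(\mathsf{zo})+e_j&\ge s_j-\beta,& \lambda_1(\mathsf{zo})+\lambda_2(\mathsf{zo})&\ge r-\beta.
\end{aligned}\tag{23}
$$

Expanding the sums in (22), and using (23) and $\lambda_i(\mathsf{zc})\ge d_i$, shows that every expression in (22) is at least $\Psi-\beta$. Since $\beta+N\log6<5N$, only (23) remains to be proved.

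Define
$$\Lambda(\mathbf B_1,\mathbf B_2)=\tfrac12\log\det\big(\mathbf I+\mathbf H\mathbf H^T+\operatorname{diag}(\mathbf B_1,\mathbf B_2)\big).$$
Take $\mathbf B_i=\mathbf H_{ii}\mathbf H_{ii}^T$ for the first line of (23), and $\mathbf B_i=\mathbf H_{ji}\mathbf H_{ji}^T$ for the second. By Schur complements, the corresponding values of $\lambda_1$ and $\lambda_2$ are $\Lambda(\mathbf B_1,0)-g_2$ and $\Lambda(0,\mathbf B_2)-g_1$.

For either choice, apply $\|u+v\|^2+\|u\|^2\ge\frac13(\|u\|^2+\|v\|^2)$ to the contribution of each source to the quadratic form. This yields
$$\mathbf H\mathbf H^T+\operatorname{diag}(\mathbf B_1,\mathbf B_2)\succeq\tfrac13\operatorname{diag}(\mathbf H_1\mathbf H_1^T,\mathbf H_2\mathbf H_2^T),$$
and hence

$$\Lambda(\mathbf B_1,\mathbf B_2)\ge g_1+g_2-N\log3.\tag{24}$$

For $\mathbf B\succeq0$, the increment $\log\det(\mathbf A+\mathbf B)-\log\det\mathbf A$ is nonincreasing in $\mathbf A\succ0$. Therefore
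$$\Lambda(\mathbf B_1,\mathbf B_2)-\Lambda(\mathbf B_1,0)\le\Lambda(0,\mathbf B_2)-r.$$
With (24), this proves the right column of (23).

For the left column, take $i=1$, and let $\mathbf G$ consist of $\mathbf H_{21}$ stacked over $\mathbf H_{22}$. Since $\mathbf G\mathbf G^T\preceq\mathbf H\mathbf H^T$, the same monotonicity gives

$$\Lambda(\mathbf B_1,\mathbf B_2)-\Lambda(\mathbf B_1,0)\le\tfrac12\log\det\big(\mathbf I+\mathbf G\mathbf G^T+\operatorname{diag}(0,\mathbf B_2)\big)-a_2-L(\mathbf H_{21}).$$

For $\mathbf B_2=\mathbf H_{12}\mathbf H_{12}^T$, the right side equals $e_2-a_2$ by (2). For $\mathbf B_2=\mathbf H_{22}\mathbf H_{22}^T$, it is at most $d_2-a_2+N/2$ by Fischer's determinant inequality. Together with (24) and $s_2=a_2+g_1$, this proves the left column for $i=1$. The case $i=2$ is symmetric. $\Box$
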